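\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bI}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\nb}{\bar{\nu}}
\newcommand{\oW}{\overline{W}}
\newcommand{\oQ}{\overline{Q}}

\begin{document}

\title{A Short Proof of Convergence for Projection-Free Temporal Difference Learning with Neural Network Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Cayci, Satpathi, He and Srikant on projection-free temporal difference learning with a two-layer ReLU network, with its original constants. The known proof controls the value error and the movement of every neuron together, since each estimate needs the other. We show that the error can be bounded on its own, by one counting inequality, one drift inequality and Markov's inequality. The bound on the neurons then follows as a consequence. The same argument lowers the number of samples needed for error $\epsilon$ from $O(1/\epsilon^6)$ to $O(1/\epsilon^4)$. An appendix proves the bound on the neurons at extremely large widths, which the theorem includes but the original proof does not reach.
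\end{abstract}

\section{Introduction}
Temporal difference (TD) learning estimates the value function of a policy from observed transitions. Its behavior with linear function approximation is well understood \cite{tsitsiklis,bhandari}. A wide neural network is nearly linear in its parameters as long as they stay close to their initial values, and the first convergence bounds for \emph{Neural TD learning} enforced this by projection \cite{cai}. Cayci, Satpathi, He and Srikant \cite[Theorem 1]{cayci} proved that early stopping can replace projection on a general state space: with high probability every neuron stays close to its initial value, and on that event the output has small expected error.

In this paper, we prove their theorem by a simpler route. At the width that the theorem prescribes, a few neurons may travel far without harming the linear approximation. Their total effect is bounded in terms of the Euclidean distance to a reference parameter, and the square of that distance is already the Lyapunov function of the analysis. The drift inequality therefore keeps the iterates in the region where it is useful, and no neuron has to be followed in order to prove convergence.

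\subsection{Main Contributions}
\begin{itemize}
\item \textbf{A short proof:} We prove the error bound with second moments alone. We then obtain the bound on the neurons from one application of Azuma's inequality. No lemma of \cite{cayci} is used.
\item \textbf{Fewer samples:} The proof of the error bound allows larger step-sizes. It gives sample complexity $O(1/\epsilon^4)$ under conditions that do not involve the input dimension.
\item \textbf{All widths:} For a fixed step-size, the proof in \cite{cayci} covers a bounded range of widths. Section~\ref{sec:analysis} alone covers a larger range. The Appendix treats the remaining widths, so that the theorem holds exactly as stated.
\end{itemize}

\subsection{Comparison with Previous Results}
The closest work is \cite{cayci}, and we know of no other proof of its theorem. That proof stops the algorithm when the first neuron leaves a small ball. It bounds the drift up to this time through three cross-term estimates and a cited concentration bound for activation patterns, uniform over all states. It then feeds the resulting error bound into a stopped vector martingale for each neuron, to show that the stopping time is large. A further linearization handles the averaged output. Our stopping time is controlled by Markov's inequality. The uniform bound is replaced by the second moment of a binomial variable, and all linearization errors come from the single inequality \eqref{eq:count}. Table~\ref{table} compares the resulting rates.

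Several ingredients are borrowed. The reference parameter and the Lyapunov function are those of \cite{cayci,jitelgarsky}. Dividing the neurons that change sign into those that start near the boundary and those that move far is a known way to linearize a ReLU network on a Euclidean ball; see \cite{allenzhu}, and especially \cite{jilitelgarsky} for early-stopped classification. Identity \eqref{eq:polar} is a form of the Dirichlet norm identity of \cite{ollivier,liu}, which was applied to networks with smooth activations in \cite{tian}. Using the Lyapunov function itself to dispense with projection is familiar for linear TD learning \cite{telgarsky,mitra,lee}. What we add is the stopping rule of Definition~\ref{def:stop}, which lets these ideas work within the constants of \cite{cayci}, and the argument in the Appendix.

\begin{table}[t]
\centering
\caption{Dependence on the target error $\epsilon$. The first three rows are as reported in \cite{cayci}.}
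\label{table}
\begin{tabular}{|l||c|c|l|}
\hline
Result & Network width & Sample complexity & Regularization\\
\hline
Cai et al.\ \cite{cai} (up to an approximation error) & $O(1/\epsilon^8)$ & $O(1/\epsilon^4)$ & $\ell_2$-projection\\
Cayci et al.\ \cite[Theorem 2]{cayci} & $\widetilde O(1/\epsilon^2)$ & $O(1/\epsilon^4)$ & Max-norm projection\\
Cayci et al.\ \cite[Theorem 1]{cayci} & $\widetilde O(1/\epsilon^6)$ & $O(1/\epsilon^6)$ & Early stopping\\
Theorem~\ref{thm:fast} below & $O(1/\epsilon^6)$ & $O(1/\epsilon^4)$ & Early stopping\\
\hline
\end{tabular}
\end{table}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_\pi^2=\int f^2\,d\pi$, $[m]=\{1,\ldots,m\}$ and $\bE[X;\cE]=\bE[X\bI_\cE]$. The positive and negative parts of a number $\xi$ are $\xi^+$ and $\xi^-$. Time starts at $0$.

\section{System Model}
The model is that of \cite{cayci}, with each state identified with its feature vector. A Markov chain on $\cX\subset\bR^d$ has transition kernel $P$ and stationary distribution $\pi$. Given a reward $r:\cX\to[0,1]$ and a discount factor $\gamma\in(0,1)$, the value function is the bounded solution of the Bellman equation
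\[
V(x)=r(x)+\gamma\int V(x')P(x,dx').
\]
We put $\beta=1-\gamma$. The samples $(x_t,x_t')$ are independent and identically distributed, with $x_t\sim\pi$ and $x_t'\sim P(x_t,\cdot)$. By stationarity, $x_t'\sim\pi$ as well. One coordinate of the feature vector is a positive constant, which provides the bias term. In particular $0\notin\cX$.

\begin{assumption}\label{as:norm}
Every $x\in\cX$ satisfies $\|x\|\le1$.
\end{assumption}

\subsection{Neural Network Architecture}
Let $\sigma(z)=\max\{z,0\}$ and $\phi(x;w)=\bI\{w^\top x\ge0\}x$. For an even width $m$ and $W=[W_i]_{i\in[m]}\in\bR^{md}$, define
\[
Q(x;W)=\frac1{\sqrt m}\sum_{i=1}^m a_i\sigma(W_i^\top x),\qquad
\nabla Q(x;W)=\Big[\frac{a_i}{\sqrt m}\phi(x;W_i)\Big]_{i\in[m]}.
\]
Thus $\|\nabla Q(x;W)\|\le1$ and $Q(x;W)=\nabla Q(x;W)^\top W$.

\textbf{Symmetric initialization:} For $i\le m/2$, draw $a_i\sim\mathrm{Unif}\{-1,1\}$ and $W_i(0)\sim\mathcal N(0,I_d)$, independently of each other and of the samples. Set $a_{i+m/2}=-a_i$ and $W_{i+m/2}(0)=W_i(0)$, so that $Q(\cdot\,;W(0))=0$. These variables generate the $\sigma$-field $\mathcal F_{init}$.

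\textbf{Function class:} The value function is taken to be a bounded mixture of the features $\phi$.

\begin{assumption}\label{as:real}
There are $\nb>0$ and a measurable $v:\bR^d\to\bR^d$ with $\sup_w\|v(w)\|\le\nb$ such that $V(x)=\bE[v(w_0)^\top\phi(x;w_0)]$ for all $x\in\cX$, where $w_0\sim\mathcal N(0,I_d)$.
\end{assumption}

In particular, $|V|\le\nb$.

\section{Neural Temporal Difference Learning Algorithm}
Write $Q_t=Q(\cdot\,;W(t))$. Projection-free Neural TD learning (PF-NTD) with step-size $\alpha>0$ keeps the $a_i$ fixed and iterates
\[
W(t+1)=W(t)+\alpha\Delta_t\nabla Q_t(x_t),\qquad
\Delta_t=r(x_t)+\gamma Q_t(x_t')-Q_t(x_t).
\]
For a positive integer $T$, its output is $\oQ_T=Q\big(\cdot\,;\frac1T\sum_{t<T}W(t)\big)$.

\section{Main Results}
Given a target error $\epsilon>0$ and $\delta\in(0,1)$, both results use the radius and the number of iterations
\begin{equation}\label{eq:param}
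\lambda=\frac{3\nb^2}{\beta\epsilon\delta},\qquad T=\frac{\nb^2}{4\alpha\beta\epsilon^2}.
\end{equation}
As in \cite{cayci}, it is understood that $T$ is an integer.

\subsection{Performance of Projection-Free Neural TD Learning}

\begin{theorem}[{\cite[Theorem 1]{cayci}}]\label{thm:main}
Let Assumptions~\ref{as:norm} and \ref{as:real} hold. Put $\ell(m,\delta)=4\sqrt{d\log(2m+1)}+4\sqrt{\log(1/\delta)}$, and let
\[
m_0=\frac{16\big(\nb+(\lambda+\ell(m_0,\delta))(\nb+\lambda)\big)^2}{\beta^2\epsilon^2},\qquad
\alpha_0=\frac{\beta\epsilon^2}{(1+2\lambda)^2}\min\bigg\{\frac{\lambda^2}{32\nb^2\big(\sqrt d+\sqrt{2\log(m_0/\delta)}\big)^2},1\bigg\}.
\]
For every $m\ge m_0$ and $\alpha\le\alpha_0$, there is $E_1\in\mathcal F_{init}$ such that the event
\[
\cE_T=\Big\{\max_{i\in[m]}\|W_i(t)-W_i(0)\|\le\frac{\lambda}{\sqrt m}\ \text{ for all }t<T\Big\}\cap E_1
\]
has probability greater than $1-4\delta$, and
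\begin{equation}\label{eq:main}
\bE\big[\|\oQ_T-V\|_\pi;\cE_T\big]\le\frac1T\sum_{t<T}\bE\big[\|Q_t-V\|_\pi;\cE_T\big]+\epsilon\le4\epsilon.
\end{equation}
\end{theorem}

For $\delta>1/4$ the statement holds trivially with $E_1=\emptyset$. From now on we assume $\delta\le1/4$, and we take $E_1$ to be the whole probability space. The next result is obtained on the way to Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:fast}
Let Assumptions~\ref{as:norm} and \ref{as:real} hold, let $\delta\le1/4$, and suppose that
\begin{equation}\label{eq:cond}
\sqrt m\ge\frac{4(\lambda+\nb)(\lambda+3)}{\beta\epsilon},\qquad \alpha\sqrt T\le\frac1{20}.
\end{equation}
Then there is an event $\cG\supset\cE_T$ with $\bP(\cG)\ge1-2\delta$ and $\bE[\|\oQ_T-V\|_\pi;\cG]\le4\epsilon$.
\end{theorem}

\subsection{Remarks}
\emph{Sample complexity:} By \eqref{eq:param}, the second condition in \eqref{eq:cond} says that $T\ge25\nb^4/(\beta^2\epsilon^4)$. This involves neither $d$ nor $\delta$.

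\emph{Range of widths:} The union bound over neurons in Step 2 of \cite{cayci} imposes a condition on the step-size that implies $\alpha^2T\log(m/\delta)\le1/256$. Since $\alpha_0$ depends on $m_0$ and not on $m$, the condition fails for fixed $\alpha$ and large $m$. Section~\ref{sec:analysis} proves \eqref{eq:main} and Theorem~\ref{thm:fast} with no upper limit on the width, and it proves the bound on $\bP(\cE_T)$ whenever
\begin{equation}\label{eq:range}
\alpha^2T\log(m/\delta)\le1000.
\end{equation}
It therefore replaces the whole of the earlier proof. The Appendix serves only to remove \eqref{eq:range}.

\section{Analysis of the Neural TD Learning Algorithm}\label{sec:analysis}
We first check that the hypotheses of Theorem~\ref{thm:main} imply \eqref{eq:cond}. The width condition holds because $\ell(m_0,\delta)\ge4\sqrt{\log4}>3$. The step-size satisfies $\alpha\le\beta\epsilon^2/(4\lambda^2)$, so \eqref{eq:param} and $T\ge1$ give
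\[
(\alpha\sqrt T)^3\le\alpha(\alpha T)^2\le\beta\delta^2/576<20^{-3}.
\]
In this section we use only \eqref{eq:param}, \eqref{eq:cond} and, in the last lines of the proof, \eqref{eq:range}.

\begin{definition}\label{def:stop}
For $W\in\bR^{md}$, put $u_i=\sqrt m\,(W_i-W_i(0))$ and
\[
\Psi(W)=\frac1m\sum_{i=1}^m(\|u_i\|+\nb)\,\bI\{\|u_i\|>\lambda\}.
\]
Let $\tau$ be the first $t<T$ with $\Psi(W(t))>\beta\epsilon$, and let $\tau=T$ if there is none. Put $\cG=\{\tau=T\}$.
\end{definition}

Thus $\Psi$ measures the total effect of the neurons that have moved far. On $\cE_T$ it vanishes at all times $t<T$, so $\cE_T\subset\cG$.

\textbf{Proof outline:}
\begin{enumerate}
\item We bound the linearization error, and with it the drift, in terms of $\Psi$.
\item We sum the drift up to $\tau$. The one resulting inequality bounds both $\bP(\tau<T)$ and the error.
\item We use that inequality once more to bound the movement of the neurons.
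\end{enumerate}

\subsection{Step 1: Linearization and drift bound}
Let $\oW=[W_i(0)+a_iv(W_i(0))/\sqrt m]_{i\in[m]}$, so that $\|\oW-W(0)\|\le\nb$. Define three functions of $x$ that depend only on the initialization:
\begin{gather*}
\widehat V(x)=\nabla Q_0(x)^\top\oW=\frac1m\sum_{i=1}^m v(W_i(0))^\top\phi(x;W_i(0)),\\
N(x)=\frac1m\sum_{i=1}^m\bI\Big\{|W_i(0)^\top x|\le\frac{\lambda\|x\|}{\sqrt m}\Big\},\qquad
H=|\widehat V-V|+(\lambda+\nb)N.
\end{gather*}

\begin{lemma}[Linearization]\label{lem:lin}
We have $\bE\|H\|_\pi^2\le(\beta\epsilon/4)^2$. Moreover, for all $x\in\cX$ and $W\in\bR^{md}$,
\begin{align}
|\nabla Q(x;W)^\top\oW-V(x)|&\le H(x)+\Psi(W),\label{eq:lin}\\
\Big|\oQ_T(x)-\frac1T\sum_{t<T}Q_t(x)\Big|&\le H(x)+\max_{t<T}\Psi(W(t)).\label{eq:avg}
\end{align}
\end{lemma}

\begin{proof}
Fix $x$. Each of $\widehat V(x)$ and $N(x)$ is an average of $m/2$ independent, identically distributed terms. Those of $\widehat V(x)$ have mean $V(x)$ and modulus at most $\nb$, so $\bE(\widehat V(x)-V(x))^2\le2\nb^2/m$. Those of $N(x)$ are Bernoulli with mean $p\le\lambda/\sqrt m$, so $\bE N(x)^2\le p^2+2p/m\le(\lambda+1)^2/m$. Hence
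\[
\sqrt{\bE H(x)^2}\le(\lambda+\nb)(\lambda+3)/\sqrt m\le\beta\epsilon/4,
\]
and the first assertion follows by integrating over $x$.

Let $S=\{i:\phi(x;W_i)\ne\phi(x;W_i(0))\}$. For $i\in S$, zero lies between $W_i^\top x$ and $W_i(0)^\top x$, so both numbers have modulus at most $\|u_i\|\|x\|/\sqrt m$. In particular, $i$ is counted in $N(x)$ unless $\|u_i\|>\lambda$. Therefore
\begin{equation}\label{eq:count}
\frac1m\sum_{i\in S}(\|u_i\|+\nb)\le(\lambda+\nb)N(x)+\Psi(W).
\end{equation}
Now $|\nabla Q(x;W)^\top\oW-\widehat V(x)|\le m^{-1/2}\sum_{i\in S}|\oW_i^\top x|$, which is at most the left side of \eqref{eq:count}. This proves \eqref{eq:lin}.

For \eqref{eq:avg}, let $F_i(W)=\sigma(W_i^\top x)-W_i^\top\phi(x;W_i(0))$. This function is convex and equals $|W_i^\top x|\,\bI\{i\in S\}$. Its value at the averaged parameter thus lies between $0$ and $\frac1T\sum_{t<T}F_i(W(t))$. Since $Q(x;W)-m^{-1/2}\sum_ia_iF_i(W)$ is linear in $W$, the left side of \eqref{eq:avg} is at most $\frac1T\sum_{t<T}m^{-1/2}\sum_iF_i(W(t))$. Apply \eqref{eq:count} to each $W(t)$.
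\end{proof}

Write $f_t=Q_t-V$, and split the temporal difference as $\Delta_t=\xi_t+\zeta_t$, where
\[
\xi_t=r(x_t)+\gamma V(x_t')-V(x_t),\qquad \zeta_t=\gamma f_t(x_t')-f_t(x_t).
\]
The Bellman equation gives $\xi_t=\gamma\big(V(x_t')-\bE[V(x_t')\mid x_t]\big)$. Hence $\bE[\xi_t\mid x_t]=0$, $|\xi_t|\le2\nb$ and $\bE\xi_t^2\le\nb^2$. Let $\bE_t$ denote expectation given the initialization and the samples before time $t$, and put $L_t=\|W(t)-\oW\|^2$.

\begin{lemma}[Drift Bound]\label{lem:drift}
For every $t\ge0$,
\[
\bE_tL_{t+1}\le L_t-\alpha\beta\|f_t\|_\pi^2-\frac\alpha2\bE_t\zeta_t^2+2\alpha\big(\|H\|_\pi+\Psi(W(t))\big)^2+\alpha^2\bE_t\Delta_t^2.
\]
\end{lemma}

\begin{proof}
Let $h_t(x)=V(x)-\nabla Q_t(x)^\top\oW$. Since $\nabla Q_t(x)^\top(W(t)-\oW)=f_t(x)+h_t(x)$,
\[
L_{t+1}\le L_t+2\alpha(\xi_t+\zeta_t)\big(f_t(x_t)+h_t(x_t)\big)+\alpha^2\Delta_t^2.
\]
The term with $\xi_t$ has conditional mean zero. Squaring $\gamma f_t(x_t')=\zeta_t+f_t(x_t)$ and using $x_t,x_t'\sim\pi$ gives
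\begin{equation}\label{eq:polar}
2\bE_t[\zeta_tf_t(x_t)]=-(1-\gamma^2)\|f_t\|_\pi^2-\bE_t\zeta_t^2.
\end{equation}
Finally, $1-\gamma^2\ge\beta$, $2\zeta_th_t(x_t)\le\frac12\zeta_t^2+2h_t(x_t)^2$, and \eqref{eq:lin} bounds $h_t$.
\end{proof}

\subsection{Step 2: Stopping time and error bound}
We have $\bE_t\Delta_t^2\le2\nb^2+2\bE_t\zeta_t^2$, and $\frac12-2\alpha\ge\frac25$ by \eqref{eq:cond}. Multiply Lemma~\ref{lem:drift} by $\bI\{t<\tau\}$, which is determined before sample $t$ is drawn. Taking expectations and summing over $t<T$, we get
\begin{equation}\label{eq:key}
\bE L_\tau+\alpha\,\bE\sum_{t<\tau}\Big(\beta\|f_t\|_\pi^2+\frac25\zeta_t^2\Big)
\le\nb^2+2\alpha T\Big(\frac{5\beta\epsilon}4\Big)^2+2\alpha^2T\nb^2
\le\Big(1+\frac{25}{32}+\frac1{200}\Big)\nb^2\le\frac95\nb^2.
\end{equation}
The rest of the proof uses the three terms on the left in turn.

\textbf{Bounding the stopping time:} Let $R=\|W-W(0)\|$, so that $R^2=\frac1m\sum_i\|u_i\|^2$. From $\bI\{\|u_i\|>\lambda\}\le\|u_i\|/\lambda$ we get $\Psi(W)\le R(R+\nb)/\lambda$. If $\|W-\oW\|\le\nb/\sqrt\delta$, then $R\le\frac32\nb/\sqrt\delta$ and $R+\nb\le2\nb/\sqrt\delta$, because $\delta\le1/4$. In that case $\Psi(W)\le3\nb^2/(\lambda\delta)=\beta\epsilon$. So $\tau<T$ forces $L_\tau>\nb^2/\delta$, and Markov's inequality gives
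\begin{equation}\label{eq:tau}
\bP(\tau<T)\le\tfrac95\delta.
\end{equation}

\textbf{Bounding the error:} By the Cauchy--Schwarz inequality and \eqref{eq:key},
\[
\frac1T\sum_{t<T}\bE[\|Q_t-V\|_\pi;\cG]\le\sqrt{\frac{9\nb^2}{5\alpha\beta T}}=\sqrt{\frac{36}5}\,\epsilon<2.7\epsilon.
\]
The same bound holds on $\cE_T\subset\cG$. By \eqref{eq:avg}, passing from $\frac1T\sum_{t<T}Q_t$ to $\oQ_T$ adds at most $\epsilon/4$ to the expected error on $\cE_T$, and at most $5\epsilon/4$ on $\cG$. This proves \eqref{eq:main} and Theorem~\ref{thm:fast}.

\subsection{Step 3: Movement of the neurons}
It remains to bound $\bP(\cE_T)$. We use Azuma's inequality for vectors, in the form due to Pinelis \cite{pinelis}, and include a proof for completeness.

\begin{proposition}\label{prop:azuma}
Let $M_0=0,M_1,\ldots,M_n$ be a martingale in $\bR^d$ whose increments have norm at most $b$. For $\theta,z>0$,
\[
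\bE\cosh(\theta\|M_n\|)\le e^{n\theta^2b^2/2},\qquad
\bP\Big(\max_{t\le n}\|M_t\|\ge z\Big)\le2e^{-z^2/(2nb^2)}.
\]
\end{proposition}

\begin{proof}
The variable $\|M_t\|^2+2M_t^\top(M_{t+1}-M_t)+b^2$ is at least $\|M_{t+1}\|^2$. It lies between the two numbers $(\|M_t\|\pm b)^2$, and its conditional mean is their midpoint. Since $y\mapsto\cosh(\theta\sqrt y)$ is increasing and convex, the conditional mean of $\cosh(\theta\|M_{t+1}\|)$ is at most $\cosh(\theta\|M_t\|)\cosh(\theta b)$. This gives the first bound. Doob's inequality with $\theta=z/(nb^2)$ gives the second.
\end{proof}

Let $u_i(t)=\sqrt m\,(W_i(t)-W_i(0))=a_i\alpha\sum_{s<t}\Delta_s\phi(x_s;W_i(s))$. For $t\le T$,
\begin{equation}\label{eq:split}
\|u_i(t)\|\le Z+\|M_i(t)\|,\qquad\text{where}\quad Z=\alpha\sum_{s<T}|\zeta_s|,\quad M_i(t)=\alpha\sum_{s<t}\xi_s\phi(x_s;W_i(s)).
\end{equation}
By the Cauchy--Schwarz inequality and \eqref{eq:key}, $\bE[Z;\cG]\le(\frac92\alpha T\nb^2)^{1/2}\le\lambda\delta/\sqrt8$. Together with \eqref{eq:tau}, this gives $\bP(Z>\lambda/4)\le(\frac95+\sqrt2)\delta<\frac72\delta$. So it suffices to prove
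\begin{equation}\label{eq:goal}
\bP\big(\cE_T^c\cap\{Z\le\lambda/4\}\big)\le\delta/2.
\end{equation}

Each $M_i$ is a martingale with increments of norm at most $2\alpha\nb$, wherever the iterates go. If $\nb\delta\le9\epsilon/2$, then $\|M_i(t)\|\le2\alpha\nb T\le3\lambda/4$ always, and the event in \eqref{eq:goal} is empty. Otherwise $\Lambda:=\lambda/\nb>27/(2\delta^2)\ge216$, and Proposition~\ref{prop:azuma} gives
\begin{equation}\label{eq:tail}
\bP\Big(\max_{t\le T}\|M_i(t)\|>\frac{3\lambda}4\Big)\le2\exp\Big(-\frac{\Lambda^2}{16\alpha^2T}\Big).
\end{equation}
Under \eqref{eq:range} the right side is at most $2(\delta/m)^2$, and summing over $i$ proves \eqref{eq:goal}. For larger widths, \eqref{eq:goal} is proved in the Appendix. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}[Max-norm regularization]
The other algorithm of \cite{cayci} projects each $W_i$ onto the ball of radius $R/\sqrt m$ about $W_i(0)$, for a fixed $R\ge\nb$, and uses $\alpha=\beta\epsilon^2/(1+2R)^2$. Replace $\lambda$ by $R$ in Definition~\ref{def:stop}, in Step 1 and in the width condition of \eqref{eq:cond}. Then $\Psi(W(t))=0$, $|\Delta_t|\le1+2R$, and the projection does not increase the distance to $\oW$. Summing Lemma~\ref{lem:drift} and applying \eqref{eq:avg} gives, for every $T$,
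\[
\bE\|\oQ_T-V\|_\pi\le\frac{(1+2R)\nb}{\beta\epsilon\sqrt T}+2\epsilon.
\]
This recovers the bound derived in the proof of \cite[Theorem 2]{cayci}. The statement of that theorem omits the factor $1/\beta$.
\end{remark}

\section{Conclusion}
We proved the convergence theorem for projection-free Neural TD learning from one summed drift inequality, whose three terms control the stopping time, the error and the movement of the neurons. Since convergence no longer depends on confining every neuron, it holds with larger step-sizes and $O(1/\epsilon^4)$ samples. We have not treated Markovian sampling or deeper networks.

\appendix[Movement of the Neurons at Arbitrarily Large Width]
We prove \eqref{eq:goal} under the hypotheses of Theorem~\ref{thm:main}, without \eqref{eq:range}. The expected number of neurons that can change sign on two samples with distinctly different directions is bounded independently of $m$, so a union bound handles these. For every other neuron the problem is essentially one-dimensional.

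We use two textbook facts.
\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma 2.3.1]{vw}. Let $X_t$ be independent and identically distributed, $\{g\}$ a countable, uniformly bounded family of $\bR^d$-valued functions, and $F$ convex and nondecreasing. With independent uniform signs $\eta_t$,
\[
\bE F\Big(\sup_g\Big\|\sum_t\big(g(X_t)-\bE g(X_t)\big)\Big\|\Big)\le\bE F\Big(2\sup_g\Big\|\sum_t\eta_tg(X_t)\Big\|\Big).
\]
\item \emph{Sauer's lemma} \cite{sauer}. If $T\ge d$, the halfspaces $\{x:w^\top x\ge0\}$ cut out at most $(eT/d)^d$ subsets of any $T$ points of $\bR^d$.
\end{itemize}

\subsection{Parameters}
As in Step 3, we may assume $\nb\delta>9\epsilon/2$, so that $\Lambda>216$ and $\sqrt{m_0}\ge1+\lambda$. Put $q=1/(\alpha^2T)$ and $D=d+2\log(m_0/\delta)\ge d+2$. From \eqref{eq:param} and the first term of the minimum in $\alpha_0$,
\begin{equation}\label{eq:sizes}
3\Lambda/8<\alpha T\le\Lambda^2/576,\qquad q\ge512D.
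\end{equation}
Let $y=\Lambda q/2048$ and $\rho=y/D\ge\Lambda/4>54$. Since $T=q(\alpha T)^2$, we have $D\le T\le q\Lambda^4/576^2\le0.4\rho^4D$. The function $j\mapsto(eT/j)^j$ increases on $(0,T]$, so
\begin{equation}\label{eq:entropy}
\max\{T^2,(eT/d)^d\}\le(eT/D)^D\le(1.1\rho^4)^D\le e^{y/3}.
\end{equation}
Also $\Lambda\le e^y$, $\lambda^2\le m_0\le e^y$ and $4e^{-y/3}\le4e^{-18D}\le\delta/4$.

\subsection{Two High-Probability Events}
Because $\bE[\xi_t\mid x_t]=0$, we may define $G(w)=\bE[\xi_t^+\phi(x_t;w)]=\bE[\xi_t^-\phi(x_t;w)]$.

\begin{claim}\label{cl:unif}
With probability at least $1-\delta/4$, for both signs and every interval $J\subset\{0,\ldots,T-1\}$,
\begin{equation}\label{eq:unif}
\sup_{w\in\bR^d}\alpha\Big\|\sum_{t\in J}\big(\xi_t^\pm\phi(x_t;w)-G(w)\big)\Big\|\le\frac\nb8\sqrt{\frac{\Lambda|J|}T}.
\end{equation}
\end{claim}

\begin{proof}
Fix the sign and $J\ne\emptyset$, and call the two sides $Y$ and $z$. The bias coordinate allows us to restrict the supremum to rational $w$. Symmetrize, condition on the samples, and apply the first bound of Proposition~\ref{prop:azuma} to each activation pattern. By Sauer's lemma and \eqref{eq:entropy},
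\[
\bE\cosh(\theta Y)\le e^{y/3}\exp(8\theta^2\alpha^2\nb^2|J|).
\]
Markov's inequality with $\theta=z/(16\alpha^2\nb^2|J|)$ gives $\bP(Y>z)\le2e^{y/3}e^{-y}$. There are at most $2T^2\le2e^{y/3}$ choices of sign and interval.
\end{proof}

Call a time $t<T$ \emph{critical} for neuron $i$ if $|W_i(0)^\top x_t|\le\lambda\|x_t\|/\sqrt m$. Call the neuron \emph{aligned} if there is a unit vector $\omega$ with $\|x_t^\perp\|\le|\omega^\top x_t|/\Lambda$ at all its critical times. Here $\perp$ denotes the component orthogonal to $\omega$.

\begin{claim}\label{cl:aligned}
With probability at least $1-\delta/4$, every neuron that is not aligned has $\max_{t\le T}\|M_i(t)\|\le3\lambda/4$.
\end{claim}

\begin{proof}
Such a neuron has two critical times $s,t$ for which the lines through $x_s$ and $x_t$ meet at an angle with sine at least $(1+\Lambda^2)^{-1/2}$. For two fixed vectors at such an angle, the Gaussian pair $(W_i(0)^\top x_s/\|x_s\|,\,W_i(0)^\top x_t/\|x_t\|)$ has density at most $\sqrt{1+\Lambda^2}/(2\pi)$. Both times are then critical with probability at most $\Lambda\lambda^2/m$. So the expected number of neurons that are not aligned is at most $T^2\Lambda\lambda^2\le e^{3y}$.

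Condition on the initialization and on all of $x_0,\ldots,x_{T-1}$. This determines which neurons are aligned. Each $M_i$ remains a martingale as the $x_t'$ are revealed in order, so \eqref{eq:tail} holds conditionally, with right side $2e^{-128\Lambda y}$. The failure probability is therefore at most $2e^{3y-128\Lambda y}\le\delta/4$.
\end{proof}

\subsection{Aligned Neurons}
Suppose that $Z\le\lambda/4$ and that the events of both claims occur. We show that $\cE_T$ occurs, which proves \eqref{eq:goal}. If it does not, let $n<T$ be the first time at which some neuron $i$ has $\|u_i(n)\|>\lambda$. By \eqref{eq:split} and Claim~\ref{cl:aligned}, this neuron is aligned with some $\omega$. Write
\[
w=\sqrt m\,W_i(0),\qquad U_t=u_i(t),\qquad b_t=\omega^\top U_t,\qquad \phi_t=\phi(x_t;w+U_t).
\]
We may assume $b_n\ge0$, by changing the sign of $\omega$. We may also assume $a_i=1$, since otherwise the same argument applies to $-\xi_t$ and $-\zeta_t$. Thus $U_{t+1}=U_t+\alpha\Delta_t\phi_t$.

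For every $t<n$,
\begin{equation}\label{eq:line}
\phi_t=\phi(x_t;w+c_t\omega)\ \text{ for some $c_t$ with }|c_t-b_t|\le\nb,\qquad
\big\|(\phi_t-\phi(x_t;w))^\perp\big\|\le1/\Lambda.
\end{equation}
Indeed, if $t$ is not critical, no displacement of norm at most $\lambda$ changes the activation, and we take $c_t=b_t$. If $t$ is critical, then $|U_t^\top x_t-b_t\omega^\top x_t|\le\lambda\|x_t^\perp\|\le\nb|\omega^\top x_t|$ and $\|x_t^\perp\|\le1/\Lambda$.

\textbf{Movement orthogonal to $\omega$:} By \eqref{eq:line}, \eqref{eq:sizes} and \eqref{eq:unif},
\[
\|U_n^\perp\|\le Z+\frac{2\nb\alpha T}\Lambda+\alpha\Big\|\sum_{t<n}\xi_t\phi(x_t;w)\Big\|
\le\frac\lambda4+\frac\lambda{288}+\frac\lambda{4\sqrt\Lambda}<\frac\lambda3.
\]
Hence $b_n>2\lambda/3\ge K\nb$, where $K=\lfloor2\Lambda/3\rfloor>0.66\Lambda$.

\textbf{Movement along $\omega$:} For $t<n$, every neuron $j$ has $\|u_j(t)\|\le\lambda$. So $|Q_t|\le\lambda$ and $|\Delta_t|\le2\nb+2(\lambda+\nb)\le3\lambda$. By \eqref{eq:sizes},
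\[
|b_{t+1}-b_t|\le3\alpha\lambda<8\nb/q<\nb/100.
\]
For $k\in[K]$, let $t_k\le n$ be the first time with $b_t\ge k\nb$. Let $J_k$ consist of the times strictly between $t_k$ and the last earlier time with $b_t\le(k-1)\nb$. On $J_k$ we have $(k-1)\nb<b_t<k\nb$, so these intervals are disjoint. Moreover, $\sum_{t\in J_k}(b_{t+1}-b_t)\ge0.99\nb$.

For each $x$, the function $c\mapsto\omega^\top\phi(x;w+c\omega)$ is nondecreasing, with total increase at most $1$. Put $w_k=w+k\nb\omega$ for integer $k$. For $t\in J_k$, \eqref{eq:line} gives
\[
\xi_t\,\omega^\top\phi_t\le\xi_t^+\,\omega^\top\phi(x_t;w_{k+1})-\xi_t^-\,\omega^\top\phi(x_t;w_{k-2}).
\]
By the same monotonicity, the numbers $p_k=\omega^\top(G(w_{k+1})-G(w_{k-2}))$ are nonnegative, and $\sum_kp_k\le3\bE\xi_0^+\le3\nb/2$. Summing over $J_k$ and using \eqref{eq:unif} for both signs,
\[
0.99\nb\le\alpha\sum_{t\in J_k}|\zeta_t|+\frac\nb4\sqrt{\frac{\Lambda|J_k|}T}+\alpha|J_k|p_k.
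\]
The left side is less than $\nb$ and all terms are nonnegative. We may therefore replace the last term by $\min\{\nb,\alpha|J_k|p_k\}\le\sqrt{\nb\alpha|J_k|p_k}$. Sum over $k$, using the Cauchy--Schwarz inequality, $\sum_k|J_k|\le T$ and \eqref{eq:sizes}:
\[
0.65\lambda<0.99K\nb\le Z+\frac\nb4\sqrt{\Lambda K}+\nb\sqrt{\frac{3\alpha T}2}\le\Big(\frac14+\frac14+0.06\Big)\lambda.
\]
This contradiction proves \eqref{eq:goal}.\hfill$\square$

\end{document}
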